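# PAC Reinforcement Learning: the Instance-Optimal View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tirinzoni, Al-Marjani and Kaufmann (2022) bounded the sample complexity of PAC reinforcement learning in terms of conditional return gaps and minimum visitation probabilities, and left the optimal instance-dependent rate open. Later upper and lower bounds still do not match. We introduce an explicit complexity $\mathcal C$, built from policy gaps, differences of visitation probabilities and variances. We give an algorithm whose expected sample complexity is $O(\mathcal C\log(1/\delta))$, plus a term independent of $\delta$ and a remainder of order $1/\varepsilon$. We prove a matching lower bound for every MDP at finite $\delta$. Our leading term improves on those of BPI-UCRL, PEDEL, PRINCIPLE and PERP. The algorithm runs in time polynomial in the size of the MDP, $1/\varepsilon$ and $1/\delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same guarantee is impossible in time polynomial in $\log(1/\delta)$.

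## 1. Introduction

Consider an episodic Markov decision process (MDP) $\mathcal M$ with $S$ states, $A\ge2$ actions, horizon $H$ and initial state $s_1$. Let $\mathcal X$ be the set of the $d:=SAH$ triplets $x=(h,s,a)$. Visiting $x$ produces a reward $R\sim\nu_x$ in $[0,1]$, with mean $r(x)$, and an independent next state $s'\sim p_x$.

Let $\Pi$ be the set of deterministic Markov policies, and let $V^\pi,V^\star,Q^\star$ be the usual value functions. We write $p^\pi(x)$ for the probability that $\pi$ visits $x$, and $\Omega$ for the convex hull of the vectors $p^\pi$. The value gaps $\Delta(x):=V_h^\star(s)-Q_h^\star(s,a)$ and the policy gaps $\Delta(\pi):=V_1^\star(s_1)-V_1^\pi(s_1)$ satisfy $\Delta(\pi)=\sum_xp^\pi(x)\Delta(x)$.

A learner plays episodes until a stopping time $\tau$ and then outputs $\widehat\pi\in\Pi$. It is $(\varepsilon,\delta)$-PAC if $\Delta(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$ on every MDP. We take $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides powers of $\log(2d/\varepsilon)$.

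For the optimistic algorithm BPI-UCRL (Kaufmann et al., 2021), Tirinzoni et al. (2022) proved that, with probability $1-\delta$,

$$\tau\le\widetilde O\Bigg(\sum_{x}\frac{H^4\,(\log(1/\delta)+S)}{p^{\min}(x)\,(\widetilde\Delta(x)\vee\varepsilon)^2}\Bigg).\tag{1}$$

The sum runs over reachable triplets, $p^{\min}(x)$ is the smallest positive value of $p^\pi(x)$, and the conditional return gap is

$$\widetilde\Delta(x):=\min_{\pi:\,p^\pi(x)>0}\ \max_{(\ell,s'):\,\mathbb P^\pi(s_\ell=s')>0}\big(V_\ell^\star(s')-V_\ell^\pi(s')\big).$$

Low-regret sampling rules cannot be instance-optimal (Wagenmaker et al., 2022), and later work turned to experimental design. This led to PEDEL (Wagenmaker and Jamieson, 2022), PRINCIPLE (Al-Marjani et al., 2023a) and PERP (Narang et al., 2024), of which the first and the last enumerate $\Pi$. For Gaussian rewards and $\delta\to0$, Al-Marjani et al. (2023b) proved the lower bound $\mathcal C_{\rm LB}\log(1/\delta)$, where

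$$\mathcal C_{\rm LB}:=2\min_{\pi':\,\Delta(\pi')\le\varepsilon}\ \inf_{\rho\in\Omega}\ \max_{\pi}\sum_x\frac{(p^\pi(x)-p^{\pi'}(x))^2}{\rho(x)\,(\Delta(\pi)-\Delta(\pi')+\varepsilon)^2}.$$

They asked whether an efficient algorithm can approach it. Kone and Jamieson (2026) obtained asymptotic optimality for exact identification of a unique optimal policy. To our knowledge, no matching non-asymptotic bounds are known for general MDPs.

**Contributions.** Our main result (Theorem 2) is an algorithm, BPI-LIN, with

$$\mathbb E[\tau]\lesssim\mathcal C\log(1/\delta)+\widetilde O(\Gamma)+\widetilde O\big(\mathrm{poly}(S,A,H)\log(1/\delta)/\varepsilon\big),$$

where $\mathcal C$ and its Gaussian-width counterpart $\Gamma$ are defined in (3). Up to the remainder, this replaces $p^{\min}$ in (1) by the *maximum* visitation probability and removes a factor $H$ from the $\log(1/\delta)$ term. It also improves on PERP. The key step (Lemma 3) shows that a model learned from order $1/\varepsilon$ episodes turns the MDP into a linear bandit with equivalent gaps.

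We then prove two limits. No algorithm improves on $\mathcal C\log(1/\delta)$ on any instance, apart from a universal constant and a term of order $1/\varepsilon$ (Theorem 4). Attaining this rate in time polynomial in $\log(1/\delta)$ is NP-hard (Theorem 5).

## 2. The BPI-LIN Algorithm

A third parameter $\alpha\in(0,1/2]$ controls the probability of a long run. Set

$$K:=\Big\lceil\log_2\frac{32H^2}{\varepsilon}\Big\rceil,\quad u_k:=\frac{8H^2}{2^{k}},\quad q:=\log\frac{17Kd}{\alpha},\quad L:=q+\log\frac1\delta,\quad\eta:=\frac{\varepsilon}{136SH^2d}.$$

Note that $\varepsilon/8<u_K\le\varepsilon/4$. Products, ratios and square roots of vectors are taken coordinatewise.

**A coarse model.** The routine $\mathrm{Explore}(\eta)$ uses $1/n$ bonuses, in the spirit of Ménard et al. (2021). Let $b_0:=1536H^4d/\eta$. Let $T$ be the least positive integer with $T\ge4b_0\log(b_0)\,\beta$, where $\beta:=L+(S+1)\log(T+1)$.

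After $t<T$ episodes, the routine forms the empirical MDP, defined arbitrarily on unvisited triplets, and the bonus $c^t:=1\wedge(\beta/n^t)$, where $n^t$ counts visits. It plays an optimal policy of the empirical MDP for the reward $c^t$. Call the value of this policy $g_t$. After $T$ episodes, the routine returns the empirical MDP from the time minimizing $g_t$.

Let $\widetilde{\mathcal M}$ be this model, with visitation vectors $\widetilde p^\pi$, their convex hull $\widetilde\Omega$, and optimal value function $U$. For each $x$, let $\pi_x$ maximize $\widetilde p^\pi(x)$. As in Jin et al. (2020), we mix these policies and discard rare triplets:

$$w:=\frac1d\sum_x\widetilde p^{\pi_x},\qquad\mathcal X_0:=\{x:w(x)\ge8\eta\},\qquad\Omega_0:=\{\rho\in\widetilde\Omega:\rho\ge w/2\}.$$

Note that $\widetilde p^\pi\le d\,w$ for all $\pi$.

**A linear problem.** Each visit to $x=(h,s,a)$ gives an observation $Y=R+U_{h+1}(s')-U_h(s)$. Let $\theta(x)$ be its mean for $x\in\mathcal X_0$. Vectors on $\mathcal X_0$ are extended by zero. For $\vartheta,y\in\mathbb R^{\mathcal X_0}$ and $u>0$, define

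$$J(\vartheta):=\max_\pi\langle\widetilde p^\pi,\vartheta\rangle,\qquad\Delta_\vartheta(\pi):=J(\vartheta)-\langle\widetilde p^\pi,\vartheta\rangle,$$

$$D_{\vartheta,u}(\pi,\pi'):=\Delta_\vartheta(\pi)+\Delta_\vartheta(\pi')+u,\qquad N_{\vartheta,u}(y):=\max_{\pi,\pi'}\frac{\langle\widetilde p^\pi-\widetilde p^{\pi'},y\rangle}{D_{\vartheta,u}(\pi,\pi')}.$$

The seminorm $N_{\vartheta,u}$ can be handled by planning in $\widetilde{\mathcal M}$, because for $t\ge0$,

$$N_{\vartheta,u}(y)\le t\iff J(t\vartheta+y)+J(t\vartheta-y)\le t\,(2J(\vartheta)+u).\tag{2}$$

For $\rho\in\Omega_0$ and $T\ge L/\eta$, the routine $\mathrm{Collect}(\rho,T)$ plays the randomized policy $\pi_h(a|s)\propto\rho(h,s,a)$ for $\lceil8T\rceil$ episodes. It keeps the first $\lceil T\rho(x)\rceil$ observations of each $x\in\mathcal X_0$, and it is *incomplete* if some are missing. One call to $\mathrm{Collect}(w,L/\eta)$ gives unbiased sample variances $\widehat\sigma^2$, and we set $v:=\widehat\sigma+4H\sqrt{\eta/w}$.

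The routine $\mathrm{Refine}(\vartheta,u,q')$ estimates $\theta$ in three steps.

1. Draw $m=\lceil e^{c_0q'}\rceil$ standard Gaussian vectors $\xi^i$, where $c_0$ is a large universal constant. Let $\widehat\Phi(y):=\max_iN_{\vartheta,u}(y\xi^i)$.
2. Minimize $\widehat\Phi(y)$, up to additive error $1$, over the pairs $(\rho,y)$ with $\rho\in\Omega_0$ and $v/\sqrt\rho\le y\le v\sqrt{2/w}$ on $\mathcal X_0$. Let $\phi:=4\widehat\Phi(y)$.
3. Return the sample means from $\mathrm{Collect}\big(\rho,\ (164\phi)^2\vee(L/\eta)\big)$.

BPI-LIN consists of the following rules.

- The **sampling rule** computes $\widetilde{\mathcal M}$ and $v$. Starting from $\theta_0=0$, it computes $\theta_{k+1}=\mathrm{Refine}(\theta_k,u_k,q)$ for $k<K$, and finally $\theta_{K+1}=\mathrm{Refine}(\theta_K,u_K,L)$.
- The **stopping rule** accepts if $N_{\theta_K,u_K}(\theta_{K+1}-\theta_K)\le2/3$.
- The **recommendation rule** outputs $\widehat\pi\in\arg\max_\pi\langle\widetilde p^\pi,\theta_K\rangle$.

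There is also a *fallback*, which runs $\mathrm{Explore}(\varepsilon^2/(4H^3))$ afresh and outputs an optimal policy of the resulting model. Let $T_{\max}$ be its length. The algorithm switches to it if the test fails, if a batch is incomplete, or if the next batch would bring the total above $T_{\max}$ episodes.

The rounds adapt the gap-normalized Gaussian-width design that Katz-Samuels et al. (2020) developed for bandits. Using high confidence only for a final check follows Karnin (2016). Sampling the constraints is the scenario method of Calafiore and Campi (2005).

## 3. An Instance-dependent Analysis of BPI-LIN

We first define our complexity measures. Let $\sigma^2(x)\le H^2/4$ be the variance of $R+V^\star_{h+1}(s')$ at $x$, and let

$$D(\pi,\pi'):=\Delta(\pi)+\Delta(\pi')+\varepsilon,\qquad N(y):=\max_{\pi,\pi'}\frac{\langle p^\pi-p^{\pi'},y\rangle}{D(\pi,\pi')}.$$

With $\xi$ a standard Gaussian vector, define

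$$\mathcal C:=\inf_{\rho\in\Omega}\max_{\pi,\pi'}\sum_x\frac{(p^\pi(x)-p^{\pi'}(x))^2\,\sigma^2(x)}{\rho(x)\,D(\pi,\pi')^2},\qquad\Gamma:=\inf_{\rho\in\Omega}\Big(\mathbb E\,N\big(\sigma\xi/\sqrt\rho\big)\Big)^2.\tag{3}$$

Unreachable triplets are omitted, and $\rho$ is taken positive on the others. Informally, $\mathcal C$ is the cost of the hardest comparison between two policies, and $\Gamma$ is the cost of making all comparisons at once.

To relate these to earlier bounds, let $p^{\max}(x):=\max_\pi p^\pi(x)$, let $\pi^\star$ be optimal, and set

$$\mathcal G:=\sum_x\frac1{p^{\max}(x)(\widetilde\Delta(x)\vee\varepsilon)^2},\qquad\mathcal C_{\rm cov}:=\inf_{\rho\in\Omega}\max_{x,\pi}\frac{p^\pi(x)}{\rho(x)(\Delta(\pi)\vee\varepsilon)^2},$$

$$\mathcal C_{\rm diff}:=\sum_{h=1}^H\inf_{\rho\in\Omega}\max_\pi\sum_{x\text{ at stage }h}\frac{(p^\pi(x)-p^{\pi^\star}(x))^2}{\rho(x)(\Delta(\pi)\vee\varepsilon)^2}.$$

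**Proposition 1.** *For every MDP:*

1. $\mathcal C\le H^3\mathcal G$ *and* $\Gamma\le2H^4\log(2d)\,\mathcal G$;
2. $\mathcal C\le\min\{H^2\mathcal C_{\rm LB}/2,\ H^3\mathcal C_{\rm diff},\ 12H^2\mathcal C_{\rm cov}\}$;
3. $\mathcal C/2\le\Gamma\le4SH\log(A)\,\mathcal C$.

*Proof.* (1) Fix a trajectory prefix $x_1,\dots,x_h$ of positive probability. Take the policy that plays these actions at these state-stage pairs and is greedy for $Q^\star$ elsewhere. It visits $x_h$ with positive probability, and from any state it loses at most $\sum_{\ell\le h}\Delta(x_\ell)$. This sum is therefore at least $\widetilde\Delta(x_h)$. Taking expectations under any $\pi$,

$$\sum_{x\text{ at stage }h}p^\pi(x)\widetilde\Delta(x)\le\Delta(\pi).$$

Mixing the policies that attain $p^{\max}$ gives $\rho\in\Omega$ with $\rho\ge1/(\mathcal G(\widetilde\Delta\vee\varepsilon)^2)$. At each stage, the vector $(p^\pi-p^{\pi'})\sigma/(\sqrt\rho\,D(\pi,\pi'))$ then has $\ell_1$ norm at most $H\sqrt{\mathcal G}$. Both claims follow, using $\mathbb E\|\xi\|_\infty\le\sqrt{2\log(2d)}$ for the second.

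(2) Suppose that $\rho$, $z$ and $b$ satisfy $\|(p^\pi-z)\sigma/\sqrt\rho\|_2^2\le b(\Delta(\pi)+\varepsilon)^2$ for all $\pi$. Then $\mathcal C\le4b$ by the triangle inequality. We apply this three times, with designs approaching the respective infima.

- For $\mathcal C_{\rm LB}$, take $z=p^{\pi'}$ for the minimizing $\pi'$, and $b=H^2\mathcal C_{\rm LB}/8$.
- For $\mathcal C_{\rm diff}$, take $z=p^{\pi^\star}$ and mix the $H$ designs in proportion to their values. This gives $b=H^3\mathcal C_{\rm diff}/4$.
- For $\mathcal C_{\rm cov}$, take $z=0$ and $b=3H^2\mathcal C_{\rm cov}$.

The last choice uses

$$\langle p^\pi,\sigma^2\rangle\le\tfrac H4+\sum_h\mathbb E^\pi\big[V_h^\star(s_h)^2-(p_{x_h}V^\star_{h+1})^2\big]\le\tfrac H4+2HV_1^\star(s_1)\le3H^2.$$

(3) The variable $N(\sigma\xi/\sqrt\rho)$ is the maximum of a symmetric family of at most $A^{2SH}$ centered Gaussians. Its mean therefore lies between $2^{-1/2}$ and $\sqrt{4SH\log A}$ times their largest standard deviation. ∎

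**Theorem 2.** *BPI-LIN is $(\varepsilon,\delta)$-PAC and runs in time $\mathrm{poly}(d,1/\varepsilon,1/\delta,1/\alpha)$. With probability at least $1-\alpha$, it returns an $\varepsilon$-optimal policy after*

$$\tau\lesssim\mathcal C\log\frac1\delta+K(\Gamma+q\,\mathcal C)+B\quad\text{episodes, where}\quad B=\widetilde O\Bigg(\frac{S^3A^2H^8\big(S+\log\frac1{\alpha\delta}\big)}{\varepsilon}\Bigg).$$

*In particular:*

- *for $\alpha=\delta$, we have $\tau\le\widetilde O(\mathcal C\log(1/\delta)+\Gamma)+O(B)$ with probability at least $1-\delta$;*
- *for $\alpha=\varepsilon/(2H)$, we have $\mathbb E[\tau]\lesssim\mathcal C\log(1/\delta)+\Gamma\log^2(2d/\varepsilon)+B$.*

Running time counts arithmetic operations and Gaussian draws. We assume neither reachability of all states nor uniqueness of the optimal policy.

**Comparison to Tirinzoni et al. (2022).** By Proposition 1, with probability $1-\delta$,

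$$\tau\le\widetilde O\Bigg(\sum_x\frac{H^3\,(\log(1/\delta)+H)}{p^{\max}(x)\,(\widetilde\Delta(x)\vee\varepsilon)^2}\Bigg)+O(B).$$

This combines conditional return gaps with maximum visitation probabilities, which that paper left open.

Each stage contains a triplet with zero gap, so the sum in (1) is at least $H^5(\log(1/\delta)+S)/\varepsilon^2$. It therefore absorbs $B$, up to logarithms, on every MDP once $\varepsilon\le(S^3A^2H^3)^{-1}$. For larger $\varepsilon$, one can alternate episodes of the two algorithms, each at risk $\delta/2$, and obtain twice the smaller bound.

A sharper analysis of BPI-UCRL could not give Theorem 2. In the version behind (1), the stopping statistic is at least one of the first-stage bonuses. This forces $\tau\ge H^2\log(1/\delta)/\varepsilon^2$ on every MDP when $\varepsilon<H$. In contrast, $\mathcal C$ and $\Gamma$ stay bounded as $\varepsilon\to0$ whenever all optimal policies share one visitation vector.

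**Comparison to PERP, PEDEL and PRINCIPLE.** Up to logarithms, the bound of PERP is the sum of three terms:

- $H^4\mathcal C_{\rm diff}\,(SH\log A+\log(1/\delta))$;
- a term of the same order in the gaps, which pays for learning a reference policy;
- a remainder of order $\varepsilon^{-5/3}$.

By Proposition 1, Theorem 2 gains at least a factor $H$ on the first term, removes the second, and lowers the third to $\varepsilon^{-1}$. It does so without enumerating policies. Appendix A.4 also recovers PERP's adaptation to a large minimum policy gap.

The complexity of PEDEL is at least $H^4\mathcal C_{\rm diff}/4$ (Narang et al., 2024, Lemma 4), and that of PRINCIPLE is at least $H^3\mathcal C_{\rm cov}$. Both are thus at least $H\mathcal C/12$.

The gain can be polynomial in $1/\varepsilon$. If every reward equals $1/2$, then $\mathcal C=\Gamma=0$, while all these earlier bounds are $\Omega(\varepsilon^{-2})$.

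### 3.1 Proof of Theorem 2

The lemmas used below are proved in Appendix A.

Let $\mathrm{He}^2(P,P'):=\sum(\sqrt P-\sqrt{P'})^2$. For two MDPs $\mathcal M,\mathcal M'$, set

$$\kappa(x):=\mathrm{He}^2(p_x,p'_x)+(r(x)-r'(x))^2.$$

We call them *$\eta$-close* if $\langle p^\pi,\kappa\rangle\le\eta$ and $\langle p'^\pi,\kappa\rangle\le\eta$ for all $\pi$.

**Lemma 3 (Linearization).** *Let $\mathcal M,\mathcal M'$ be $\eta$-close, for any $\eta>0$, and let $U$ be the optimal value function of $\mathcal M'$. Define $\bar\theta(x):=r(x)+p_xU_{h+1}-U_h(s)$ and $f(\pi):=\langle p'^\pi,\bar\theta\rangle$. Then, for all $\pi$,*

$$\big|\max f-f(\pi)-\Delta(\pi)\big|\le\tfrac12\Delta(\pi)+18H^3\eta.$$

Planning directly in $\mathcal M'$ incurs an error of order $\sqrt\eta$, whereas the additive error here is of order $\eta$. Up to an additive constant, $f$ is a doubly robust value estimate in the spirit of Jiang and Li (2016). The lemma controls its bias for all policies at once, relative to their gaps.

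**The good event.** We may ignore the cap $T_{\max}$. It can only replace the output by that of the fallback, and it at most doubles the number of episodes. Define the following events.

- $\mathcal E^0$: the model $\widetilde{\mathcal M}$ is $\eta$-close to $\mathcal M$, the variance batch is complete, and $v$ satisfies (10). It fails with probability at most $7de^{-L}$ (Lemmas 7 and 8).
- $\mathcal E^{k+1}$, for $0\le k\le K$: the call producing $\theta_{k+1}$ satisfies the conclusions of Lemma 10, so that $N_{\theta_k,u_k}(\theta_{k+1}-\theta)\le1/12$. On $\mathcal E^0$, it fails with probability at most $3de^{-q}$ for $k<K$, and $3de^{-L}$ for $k=K$.
- $\mathcal E^{\rm f}$: the fallback, if called, returns an $\varepsilon^2/(4H^3)$-close model. It fails with probability at most $4de^{-L}$.

We work on $\mathcal E^0$. A deterministic policy visits at most $SH$ triplets with positive probability, and $\widetilde p^\pi<8d\eta$ outside $\mathcal X_0$. Since $|\bar\theta|\le H$, restricting $\bar\theta$ to $\mathcal X_0$ changes $f$ by at most $8SH^2d\eta$. As $18H^3\eta+16SH^2d\eta\le\varepsilon/4$, Lemma 3 gives

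$$|\Delta_\theta(\pi)-\Delta(\pi)|\le\Delta(\pi)/2+\varepsilon/4.\tag{4}$$

We also use the following implication, valid for $b\le1$:

$$N_{\vartheta,u}(\vartheta'-\vartheta)\le b\quad\Longrightarrow\quad|\Delta_{\vartheta'}(\pi)-\Delta_\vartheta(\pi)|\le b\,(\Delta_\vartheta(\pi)+u)\ \text{ for all }\pi.\tag{5}$$

Indeed, $\langle\widetilde p^{\pi'}-\widetilde p^\pi,\vartheta'\rangle$ is within $bD_{\vartheta,u}(\pi,\pi')$ of $\Delta_\vartheta(\pi)-\Delta_\vartheta(\pi')$. Maximizing over $\pi'$ gives the upper bound. Choosing $\pi'$ optimal for $\vartheta$ gives the lower bound.

**Correctness.** The event $\mathcal E^0\cap\mathcal E^{K+1}\cap\mathcal E^{\rm f}$ fails with probability at most $14de^{-L}\le\delta$. Suppose it holds.

If the test accepts, then $N_{\theta_K,u_K}(\theta-\theta_K)\le3/4$. By (5), $\Delta_\theta(\widehat\pi)\le u_K\le\varepsilon/4$, and (4) yields $\Delta(\widehat\pi)\le\varepsilon$.

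If the fallback is used, the simulation lemma shows that its model evaluates each policy within $H\langle p^\pi,\sqrt\kappa\rangle\le\sqrt{H^3\langle p^\pi,\kappa\rangle}\le\varepsilon/2$. The output is again $\varepsilon$-optimal.

**Sample complexity.** All the events hold together with probability at least $1-17Kde^{-q}=1-\alpha$. In that case we claim that

$$N_{\theta,u_k}(\theta_k-\theta)\le1/4\qquad\text{for }0\le k\le K.$$

For $k=0$ this follows from $|\langle\widetilde p^\pi,\theta\rangle|\le H^2$ and $u_0=8H^2$. If the claim holds at $k$, then (5) gives

$$\tfrac12D_{\theta,u_k}\le D_{\theta_k,u_k}\le\tfrac32D_{\theta,u_k}\le3D_{\theta,u_{k+1}}.\tag{6}$$

Hence $N_{\theta,u_{k+1}}(\theta_{k+1}-\theta)\le3/12$, which completes the induction.

By (6), $N_{\theta_K,u_K}(\theta_K-\theta)\le1/2$. The test statistic is thus at most $7/12$, and the algorithm accepts.

Moreover, (4), (6) and $u_k>\varepsilon/8$ give $D\le16D_{\theta,u_k}\le32D_{\theta_k,u_k}$. By Lemmas 10 and 11, a call to Refine with parameter $q'$ therefore costs

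$$\lesssim\Gamma+q'\mathcal C+\frac{(SH\log A+q')Hd}{\varepsilon}+\frac L\eta$$

episodes. There are $K$ calls with $q'=q$ and one with $q'=q+\log(1/\delta)$. Explore and the variance batch cost $\widetilde O(H^4d(S+L)/\eta)$. Adding these terms proves the bound.

The two special cases use $\mathcal C\le2\Gamma$. For the expectation, note also that $\tau\le2T_{\max}=\widetilde O(H^7d(S+L)/\varepsilon^2)$ always holds, so $2\alpha T_{\max}$ is absorbed in $B$.

**Running time.** The epigraph of $J$ is described by the Bellman inequalities. By (2), step 2 of Refine is therefore a second-order cone program of size $\mathrm{poly}(d,m)$, and $m\le\lceil e^{c_0L}\rceil$. All other steps are planning or averaging. ∎

## 4. On the Statistical and Computational Limits

We now show that $\mathcal C$ cannot be replaced by a smaller quantity, even by an algorithm tuned to one instance.

**Theorem 4.** *Let $\delta<1/16$. On every MDP, and for every $(\varepsilon,\delta)$-PAC algorithm, the mean and every median of $\tau$ are at least*

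$$\Big(\frac{\mathcal C}{100}-\frac{18SAH^4}{\varepsilon}\Big)\log\frac1{16\delta}.$$

Unlike the bound $\mathcal C_{\rm LB}\log(1/\delta)$, this holds at finite $\delta$ and accounts for unknown transitions. The proof (Appendix B.1) tilts rewards and transitions, as in local lower bounds for value estimation (Khamaru et al., 2021). We tilt in two opposite directions, and Lemma 3 shows that no policy is $\varepsilon$-optimal in both resulting MDPs. This is how we handle the existence of several correct answers without letting $\delta\to0$.

Since $\mathcal C\le H^2\mathcal C_{\rm LB}/2$, Theorem 2 answers the question of Al-Marjani et al. (2023b) positively, up to $H^2$ and our additive terms, when time polynomial in $1/\delta$ is allowed. With time polynomial in $\log(1/\delta)$, the answer is negative.

**Theorem 5.** *Let $c\ge1$ be an integer. Suppose that an algorithm is $(\varepsilon,\delta)$-PAC for all inputs $\varepsilon,\delta$, and that on all MDPs with $H=4$,*

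$$\mathbb E[\tau]\le\Big(c\,\mathcal C_{\rm LB}+\frac{(SA)^c}{\varepsilon^{2-1/c}}\Big)\log\frac1\delta+\Big(\frac{SA}\varepsilon\Big)^c.$$

*If its first $t$ episodes can be executed by a randomized Turing machine in time $\mathrm{poly}(S,A,1/\varepsilon,\log(1/\delta),t)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof (Appendix B.2) encodes Label Cover in an MDP in which every policy is optimal. By Theorem 4, the stopping time of such an algorithm would reveal whether the instance is satisfiable.

A weaker guarantee remains available within this time budget. Appendix A.4 obtains $\widetilde O(\Gamma\log(1/\delta))+O(B)$ episodes, which still replaces $p^{\min}$ by $p^{\max}$ in (1).

## 5. Discussion

Theorems 2 and 4 determine the coefficient of $\log(1/\delta)$ on every tabular MDP, up to a universal constant and an additive term of order $1/\varepsilon$.

Some such term is necessary. When every reward equals $1/2$ we have $\mathcal C=\Gamma=0$. Yet order $\log(1/\delta)/\varepsilon$ episodes are needed to exclude that a first-stage action pays $1$ with probability $4\varepsilon$. Our polynomial in $B$ is large, however, and the result is informative mainly for small $\varepsilon$. Finding the optimal instance-dependent remainder is open.

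We do not claim that $\Gamma$ is necessary at moderate confidence, where it may exceed $\mathcal C$ by a factor of order at most $SH\log A$. Nor do we obtain a sharp asymptotic constant, as Kone and Jamieson (2026) do for exact identification.

## Appendix A. Proofs of Section 3

### A.1 Additional notation

For each batch, we draw in advance an independent i.i.d. sequence of outcomes for every triplet. The $i$-th visit reveals the $i$-th outcome. Concentration inequalities are applied to prefixes of fixed length.

For a seminorm $N'$ and $q'\ge1$, let

$$\Phi_{q'}(y):=\big(\mathbb E\,N'(y\xi)^{q'}\big)^{1/q'},\qquad\Lambda(y):=\max_{\|g\|_2\le1}N'(yg).$$

Unless stated otherwise, $N'=N_{\vartheta,u}$. The seminorm $\Phi_{q'}$ is invariant under sign changes of coordinates. It is therefore *monotone*, meaning nondecreasing in each $|y(x)|$. Moreover,

$$\Phi_1+\sqrt{q'}\Lambda\ \lesssim\ \Phi_{q'}\ \lesssim\ \Phi_1+\sqrt{q'}\Lambda.\tag{7}$$

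The upper bound is Gaussian concentration for the $\Lambda(y)$-Lipschitz map $\xi\mapsto N'(y\xi)$. The lower bound holds because $\Phi_{q'}\ge\Phi_1$ and $N'(y\xi)\ge|\langle z,\xi\rangle|$ for some $z$ with $\|z\|_2=\Lambda(y)$.

### A.2 Proof of Lemma 3

**Lemma 6.** *Let $P,P'$ be the laws of $(x_1,\dots,x_H)$ under $\pi$ in two MDPs, and suppose $\mathrm{He}^2(p_x,p'_x)\le c(x)$ for all $x$. Then*

$$\mathrm{He}^2(P,P')\le\sqrt{\langle p^\pi,c\rangle\langle p'^\pi,c\rangle}.$$

*Furthermore, for any functions $Z$ and $G\in[0,b]$ of the trajectory,*

$$|\mathbb EZ-\mathbb E'Z|\le\mathrm{He}(P,P')\big(\sqrt{\mathbb EZ^2}+\sqrt{\mathbb E'Z^2}\big),\qquad\big|\sqrt{\mathbb EG}-\sqrt{\mathbb E'G}\big|\le\sqrt b\,\mathrm{He}(P,P').$$

*Proof.* Let $F_h:=\sum_{x_{1:h}}\sqrt{P(x_{1:h})P'(x_{1:h})}$, so that $F_1=1$ and $\mathrm{He}^2(P,P')=2(1-F_H)$. By Cauchy–Schwarz,

$$2(F_h-F_{h+1})=\sum_{x_{1:h}}\sqrt{P(x_{1:h})P'(x_{1:h})}\,\mathrm{He}^2(p_{x_h},p'_{x_h})\le\sum_{x\text{ at stage }h}\sqrt{p^\pi(x)p'^\pi(x)}\,c(x).$$

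Sum over $h$ and apply Cauchy–Schwarz again to get the first claim. The bound for $Z$ follows from $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$. The bound for $G$ is the triangle inequality for the vectors $\sqrt{GP}$ and $\sqrt{GP'}$. ∎

For $\eta$-close models we get $\mathrm{He}^2(P,P')\le\eta$. By data processing, for every $h$ and $\pi$,

$$\sum_{x\text{ at stage }h}\big(\sqrt{p^\pi(x)}-\sqrt{p'^\pi(x)}\big)^2\le\eta,\qquad p^\pi\le2p'^\pi+2\eta,\qquad p'^\pi\le2p^\pi+2\eta.\tag{8}$$

We now prove Lemma 3. Total variation is at most $\mathrm{He}$. Hence any $V$ with values in $[0,H-1]$ satisfies

$$|(r-r')(x)+(p_x-p'_x)V|\le H\sqrt{\kappa(x)}.$$

Let $Q'$ be the optimal action-value function of $\mathcal M'$. Subtracting the Bellman equations,

$$|Q'-Q^\star|(x)\le H\sqrt{\kappa(x)}+p_x|U_{h+1}-V^\star_{h+1}|,$$

and the same holds with $p'_x$ in place of $p_x$.

Let $\bar\pi_h(s)$ maximize $|Q'-Q^\star|(h,s,\cdot)$. This maximum is at least $|U_h-V_h^\star|(s)$. Unrolling along $\bar\pi$ and applying Cauchy–Schwarz gives, in either model,

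$$|Q'-Q^\star|(x)^2\le H^3\,\mathbb E^{\bar\pi}\Big[\sum_{\ell\ge h}\kappa(x_\ell)\,\Big|\,x_h=x\Big].$$

Following $\pi$ and switching to $\bar\pi$ at a fixed stage is itself a policy. Closeness therefore gives, in either model,

$$\mathbb E^\pi\big[(Q'-Q^\star)(x_h)^2\big]\le H^3\eta,\qquad\mathbb E^\pi\big[(U_h-V_h^\star)(s_h)^2\big]\le H^3\eta.\tag{9}$$

Next, decompose

$$\bar\theta(x)+\Delta(x)=\big[(r-r')(x)+(p_x-p'_x)U_{h+1}\big]+(Q'-Q^\star)(x)-(U_h-V_h^\star)(s).$$

Evaluated at $x_h$, each of the three terms has second moment at most $H^3\eta$. So $Z:=\sum_h(\bar\theta+\Delta)(x_h)$ has $L^2$ norm at most $3H^{5/2}\sqrt\eta$ in both models. Lemma 6 gives $|\mathbb EZ-\mathbb E'Z|\le6H^{5/2}\eta$.

The variable $G:=\sum_h\Delta(x_h)$ lies in $[0,H^2]$ and has mean $\Delta(\pi)$ in $\mathcal M$. Lemma 6 gives

$$|\mathbb EG-\mathbb E'G|\le2H\sqrt{\eta\,\Delta(\pi)}+H^2\eta\le\Delta(\pi)/2+3H^2\eta.$$

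Now $f(\pi)=\mathbb E'[Z-G]$. By telescoping, $\mathbb E[Z-G]=f_0-\Delta(\pi)$, where $f_0:=V_1^\star(s_1)-U_1(s_1)$. Hence

$$|f(\pi)-f_0+\Delta(\pi)|\le\Delta(\pi)/2+9H^3\eta\qquad\text{for all }\pi.$$

This implies $|\max f-f_0|\le9H^3\eta$, and the lemma follows. ∎

### A.3 Other results

**Lemma 7.** *For both values of $\eta$ used by the algorithm, $\mathrm{Explore}(\eta)$ lasts $\widetilde O(H^4d(S+L)/\eta)$ episodes. It returns an $\eta$-close model with probability at least $1-4de^{-L}$.*

*Proof.* Let $b_1:=4b_0\log b_0$. The inequality defining $T$ holds for some $T\lesssim b_1(L+S\log(b_1S))$, which gives the length.

With $n$ samples, the method of types gives $\mathbb P(n\,\mathrm{KL}(\widehat p_x,p_x)>\beta)\le(n+1)^Se^{-\beta}$. Hoeffding's inequality gives $\mathbb P(n(\widehat r(x)-r(x))^2>\beta)\le2e^{-2\beta}$. Take a union bound over $x$ and $n\le T$, and use $\mathrm{He}^2\le\mathrm{KL}\wedge2$. With probability at least $1-3de^{-L}$, at all times, $\mathrm{He}^2(\widehat p_x,p_x)\le2c^t(x)$ and $\kappa\le3c^t$.

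Fix $t$ and $\pi$, and let $y:=\langle p^\pi,c^t\rangle$ and $\widehat y:=\langle\widehat p^\pi,c^t\rangle$. Lemma 6 gives $(\sqrt y-\sqrt{\widehat y})^2\le2H\sqrt{y\widehat y}$. So $y$ and $\widehat y$ are within a factor $16H^2$ of each other.

Let $Z_t\in[0,H]$ be the sum of $c^t$ along episode $t+1$, and let $y_t$ be its conditional mean. Counting visits to each triplet,

$$\sum_{t<T}Z_t\le d\sum_{n<T}(1\wedge\beta/n)\le d\beta\,(2+\log(T/\beta)).$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the variable $\exp\big(\sum_t(y_t/2-Z_t)/H\big)$ has mean at most $1$. Thus, with probability at least $1-e^{-L}$,

$$\sum_ty_t\le2\sum_tZ_t+2HL\le2d\beta\,(3+\log(T/\beta)).$$

Recall that $g_t\le16H^2y_t$. For the returned model, both quantities in the definition of closeness are at most

$$48H^2\min_tg_t\le1536H^4d\,\frac{3+\log(T/\beta)}{T/\beta}\le\eta.$$

The last step uses $b_0(3+\log z)\le z$ for $z\ge4b_0\log b_0$. ∎

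In the remaining lemmas, $\widetilde{\mathcal M}$ is $\eta$-close to $\mathcal M$ and probabilities are conditional on earlier batches. Let $\sigma_U(x)$ be the standard deviation of $Y$ at $x$.

**Lemma 8.** *A call to Collect is incomplete with probability at most $de^{-L}$. With probability at least $1-3de^{-L}$, the variance batch is complete and, on $\mathcal X_0$,*

$$2H\sqrt{\eta/w}\le v-\sigma_U\le6H\sqrt{\eta/w}.\tag{10}$$

*Proof.* The policy played is a mixture of deterministic policies, with weights that do not depend on the model. Its visitation vector in $\widetilde{\mathcal M}$ is $\rho$, and $\rho\ge4\eta$ on $\mathcal X_0$. By (8), it visits $x\in\mathcal X_0$ in $\mathcal M$ with probability at least $\rho(x)/2-\eta\ge\rho(x)/4$. The mean count is thus at least $2T\rho(x)\ge8L$, and Chernoff's bound proves the first claim.

For $n\ge2$ i.i.d. variables in an interval of length $H$, Maurer and Pontil (2009, Theorem 10) show that the sample and true standard deviations differ by at most $H\sqrt{2L/(n-1)}$ with probability at least $1-2e^{-L}$. For $n=\lceil Lw(x)/\eta\rceil$, this is at most $2H\sqrt{\eta/w(x)}$. ∎

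**Lemma 9.** *Let $q'\ge\log(8d)$ and $\Phi^*_{q'}:=\min_{\rho\in\Omega_0}\Phi_{q'}(v/\sqrt\rho)$. With probability at least $1-e^{-q'}$, steps 1–2 of Refine return $(\rho,\phi)$ with*

$$\Phi_{q'}(v/\sqrt\rho)\le\phi\lesssim1+\Phi_{q'}^*.$$

*Proof.* Write $\Phi=\Phi_{q'}$, and let $\mathbf 1_x$ be the coordinate vectors. Coordinates with $N'(\mathbf 1_x)=0$ affect neither $\Phi$ nor $\widehat\Phi$, so we discard them. By monotonicity, $|y(x)|N'(\mathbf 1_x)\le\Phi(y)$. Hence $\Phi$ is a norm, and $N'(y\xi)\le\|\xi\|_1\Phi(y)$.

By (7), $\Phi_{2q'}\lesssim\Phi$. Apply the Paley–Zygmund inequality to $N'(y\xi)^{q'}$. When $\Phi(y)=1$, it gives

$$\mathbb P\big(N'(y\xi)\ge1/2\big)\ge p_0:=e^{-c_1q'}$$

for a universal $c_1$. Let $b:=2d/p_0$. By Markov's inequality, this event and $\|\xi\|_1\le b$ hold together with probability at least $p_0/2$.

Take a $1/(4b)$-net of the unit sphere of $\Phi$, of size at most $(1+8b)^d$. Except with probability $(1+8b)^de^{-mp_0/2}$, every net point has a sample $\xi^i$ with both properties. Since $d\le e^{q'}$, this probability is at most $e^{-q'}/2$ when $c_0$ is large enough. In that case $\widehat\Phi\ge1/2-1/4$ on the whole sphere, so $\Phi\le4\widehat\Phi$ everywhere. With monotonicity, this proves the first inequality.

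Let $y^*=v/\sqrt{\rho^*}$, where $\rho^*$ attains $\Phi^*_{q'}$. By Markov's inequality and a union bound,

$$\widehat\Phi(y^*)\le(2me^{q'})^{1/q'}\Phi^*_{q'}\lesssim\Phi^*_{q'}$$

except with probability $e^{-q'}/2$. As $(\rho^*,y^*)$ is feasible, the second inequality follows. ∎

**Lemma 10.** *Assume (10) and $q'\in[q,L]$. With probability at least $1-3de^{-q'}$, the call $\mathrm{Refine}(\vartheta,u,q')$ is complete, uses $\lesssim(\Phi^*_{q'})^2+L/\eta$ episodes, and returns $\widehat\theta$ with $N_{\vartheta,u}(\widehat\theta-\theta)\le1/12$.*

*Proof.* Condition on a design satisfying Lemma 9, which gives the bound on the number of episodes. Let $n(x):=\lceil T\rho(x)\rceil$ and $y:=v/\sqrt{T\rho}$. Let $\bar Y_{x,i}$, for $i\le n(x)$, be the centered outcomes drawn in advance, and let $\zeta(x)$ be their average. If the batch is complete, then $\widehat\theta-\theta=\zeta$.

Symmetrize with random signs, then replace the signs by standard Gaussians $g_{x,i}$ using Jensen's inequality. This costs a factor $2/\mathbb E|g_{x,i}|\le2.6$ in the $L^{q'}$ norm of $N'(\zeta)$. Given the outcomes, the resulting vector has independent Gaussian coordinates with variances $\sum_i\bar Y_{x,i}^2/n(x)^2\le My(x)^2$, where

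$$M:=\max_x\sum_i\frac{\bar Y_{x,i}^2}{n(x)v(x)^2}.$$

By monotonicity, $\mathbb E\,N'(\zeta)^{q'}\le2.6^{q'}\,\mathbb E[M^{q'/2}]\,\Phi_{q'}(y)^{q'}$.

By (10), $v\ge\sigma_U$ and $nv^2\ge2H^2L$. Each sum in $M$ therefore has mean at most $1$ and independent terms in $[0,1/L]$. Using $e^z\le1+2z$ on $[0,1]$, we get $\mathbb Ee^{LM}\le de^{2L}\le e^{3L}$. Since $(M/3)^L\le e^{LM/3-L}$, Jensen's inequality gives $\mathbb EM^L\le3^L$. Thus

$$\big(\mathbb E\,N'(\zeta)^{q'}\big)^{1/q'}\le5\Phi_{q'}(y)\le\frac{5\phi}{\sqrt T}\le\frac1{12e}.$$

Markov's inequality gives $\mathbb P(N'(\zeta)>1/12)\le e^{-q'}$. Adding the failure probabilities of the design and of Collect concludes the proof. ∎

**Lemma 11.** *Assume (10) and $D\le32D_{\vartheta,u}$. Then, for $q'\ge1$,*

$$(\Phi^*_{q'})^2\lesssim\Gamma+q'\mathcal C+(SH\log A+q')\,Hd/\varepsilon.$$

*Proof.* Let $\bar\rho\in\Omega$ be the average of two designs that attain $\mathcal C$ and $\Gamma$ up to additive error $1$. Write $\bar\rho$ as a mixture of policies, and let $\widetilde\rho\in\widetilde\Omega$ be the same mixture in $\widetilde{\mathcal M}$. Take $\rho:=(\widetilde\rho+w)/2\in\Omega_0$. By (8), on $\mathcal X_0$,

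$$\bar\rho\le4\rho,\qquad\widetilde p^\pi\le2d\rho,\qquad p^\pi\le5d\rho.$$

Let $\psi^\pi:=\mathbf 1_{\mathcal X_0}(\widetilde p^\pi v-p^\pi\sigma)/\sqrt\rho$. Since $\varepsilon\le D\le32D_{\vartheta,u}$,

$$N_{\vartheta,u}\big(v\xi/\sqrt\rho\big)\le32\,N\big(\mathbf 1_{\mathcal X_0}\sigma\xi/\sqrt\rho\big)+\frac{64}\varepsilon\max_\pi|\langle\psi^\pi,\xi\rangle|.\tag{11}$$

Apply monotonicity and (7) with $N'=N$, using $\bar\rho\le4\rho$. The squared $L^{q'}$ norm of the first term is then $\lesssim\Gamma+q'(\mathcal C+1)$.

For the second term, write

$$\widetilde p^\pi v-p^\pi\sigma=\widetilde p^\pi(v-\sigma_U)+(\widetilde p^\pi-p^\pi)\sigma_U+p^\pi(\sigma_U-\sigma).$$

We bound $\sum_{x\in\mathcal X_0}(\cdot)^2/\rho(x)$ for each of the three parts.

- The first has at most $SH$ nonzero coordinates. By (10), it contributes at most $72SH^3d^2\eta$.
- We have $(\widetilde p^\pi-p^\pi)^2\le14d\rho\,(\sqrt{\widetilde p^\pi}-\sqrt{p^\pi})^2$. By (8), the second contributes at most $14dH^3\eta$.
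- We have $(\sigma_U-\sigma)^2(x)\le p_x(U_{h+1}-V^\star_{h+1})^2$. By (9), the third contributes at most $5dH^4\eta$.

Hence $\|\psi^\pi\|_2^2\le273SH^3d^2\eta\le3Hd\varepsilon$. The maximum in (11) involves at most $A^{SH}$ Gaussians, so its squared $L^{q'}$ norm is $\lesssim(SH\log A+q')Hd\varepsilon$. Dividing by $\varepsilon^2$ finishes the proof. ∎

### A.4 Two variants

Both variants use $\alpha=\delta$.

**Time polynomial in $\log(1/\delta)$.** In Refine, run steps 1–2 independently $O(q')$ times with parameter $q_0:=\log(8d)$. By Hoeffding's inequality, at least three quarters of the runs satisfy Lemma 9 with probability at least $1-e^{-q'}$.

Let $\rho$ be the average of the designs and $\bar\phi$ the median of the values. Some successful run has value at least $\bar\phi$, so $\bar\phi\lesssim1+\Phi^*_{q_0}$. At least a quarter of the runs are successful with value at most $\bar\phi$. Convexity and monotonicity then give $\Phi_{q_0}(v/\sqrt\rho)\le2\bar\phi$.

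By (7), $\Phi_{q'}\lesssim\sqrt{q'}\,\Phi_{q_0}$. We may therefore run step 3 with $\phi$ equal to a universal multiple of $\sqrt{q'}\,\bar\phi$. The proof of Theorem 2, with Lemma 11 applied at $q_0$, gives $\tau\le\widetilde O(\Gamma\log(1/\delta))+O(B)$ with probability at least $1-\delta$.

**A large minimum gap.** Identify policies that differ only at first-stage states other than $s_1$. Let $\Delta_{\min}$ be the gap of the second-best policy. Run BPI-LIN with accuracy $\varepsilon_j=2^{-j}$ and risk $\delta/(j+2)^2$, for $j=0,1,\dots$

On the good events, the gaps $\widehat\Delta$ of the model used for the recommendation satisfy $\Delta+\varepsilon_j\lesssim\widehat\Delta+\varepsilon_j\lesssim\Delta+\varepsilon_j$. This follows from (4) and (6), or from the guarantee of the fallback.

Stop when $\varepsilon_j\le\varepsilon$, or when $\min_{\pi\ne\widehat\pi}\widehat\Delta(\pi)$ exceeds a large universal multiple of $\varepsilon_j$. This minimum is found by at most $SH$ planning problems, each forbidding one action of $\widehat\pi$. The second condition certifies that $\widehat\pi$ is optimal, and it holds once $\varepsilon_j$ is below a small universal multiple of $\Delta_{\min}$. At the cost of logarithmic factors, $\varepsilon$ in $B$ can thus be replaced by $\varepsilon\vee(\Delta_{\min}\wedge1)$.

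## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 4

Let $t\in\mathbb N\cup\{\infty\}$ satisfy $\mathbb P(\tau\le t)\ge1/2$. It suffices to prove the bound for $\mathbb E[\tau\wedge t]$. We may assume that this expectation is finite and that $\mathcal C>0$.

Let $n(x)$ be the expected number of visits to $x$ up to episode $\tau\wedge t$. We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1; see Domingues et al., 2021, for MDPs). For any MDP $\mathcal M'$ and any event $F$ determined at time $\tau\wedge t$,

$$\sum_xn(x)\,\mathrm{KL}(\nu_x\otimes p_x,\ \nu'_x\otimes p'_x)\ge\mathbb P_{\mathcal M}(F)\log\frac1{\mathbb P_{\mathcal M'}(F)}-\log2.\tag{12}$$

**A poorly estimated direction.** Let $\ell:=\log(1/(16\delta))$ and $n_0:=18H^3d\ell/\varepsilon$. Choose $\omega\in\Omega$ with $p^\mu\le d\omega$ for all $\mu\in\Pi$, by mixing the policies that attain $p^{\max}$. Set

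$$\bar n:=n+n_0\omega,\qquad T:=\mathbb E[\tau\wedge t]+n_0.$$

Then $\bar n/T\in\Omega$. By the definition of $\mathcal C$, there is a pair $\pi,\pi'$ such that, with $z:=p^\pi-p^{\pi'}$ and $D:=D(\pi,\pi')$,

$$\Sigma:=\sum_x\frac{z(x)^2\sigma^2(x)}{\bar n(x)}\ge\frac{\mathcal CD^2}T.$$

Let $\lambda:=5Dz/(\Sigma\bar n)$, with $\lambda=0$ on unreachable triplets. Then

$$\langle z,\lambda\sigma^2\rangle=5D,\qquad I:=\langle\bar n,\lambda^2\sigma^2\rangle=\frac{25D^2}\Sigma\le\frac{25T}{\mathcal C}.$$

The theorem follows if $I\ge\ell/4$. Suppose instead that $I<\ell/4$. Since $|z|\le d\omega$ and $D\ge\varepsilon$,

$$|\lambda|=\frac{I|z|}{5D\bar n}\le\frac{\ell d}{20\varepsilon n_0}=\frac1{360H^3}.$$

**Two alternatives.** Define $\mathcal M_\pm$ by giving the reward and the next state at $x$ the densities

$$1\pm\lambda(x)\big(R-r(x)\big)\qquad\text{and}\qquad1\pm\lambda(x)\big(V^\star_{h+1}(s')-p_xV^\star_{h+1}\big)$$

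with respect to $\nu_x$ and $p_x$.

For $|y|\le1/2$, we have $-\log(1+y)\le-y+y^2$ and $(\sqrt{1+y}-1)^2\le y^2$. So both the KL divergence at $x$ and $\kappa(x)$ are at most $\lambda(x)^2\sigma^2(x)$. For every $\mu\in\Pi$, it follows that

$$\langle p^\mu,\kappa\rangle\le dI/n_0\le\varepsilon/(72H^3).$$

Also $p_\pm^\mu\le(1+H\|\lambda\|_\infty)^Hp^\mu\le2p^\mu$. Hence $\mathcal M_\pm$ and $\mathcal M$ are $\varepsilon/(36H^3)$-close.

Apply Lemma 3 with $\mathcal M_\pm$ as the first model and $\mathcal M$ as the second. The linearized value is

$$f_\pm(\mu)=-\Delta(\mu)\pm\langle p^\mu,\lambda\sigma^2\rangle,$$

and any $\varepsilon$-optimal policy of $\mathcal M_\pm$ maximizes $f_\pm$ up to $2\varepsilon$. If some $\mu$ were $\varepsilon$-optimal in both MDPs, we would have

$$0\ge f_+(\mu)+f_-(\mu)\ge f_+(\pi)+f_-(\pi')-4\varepsilon=5D-\Delta(\pi)-\Delta(\pi')-4\varepsilon>0.$$

So no such policy exists.

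The two events $F_\pm:=\{\tau\le t,\ \widehat\pi\text{ is not }\varepsilon\text{-optimal in }\mathcal M_\pm\}$ therefore cover $\{\tau\le t\}$. One of them has probability at least $1/4$ under $\mathcal M$, and at most $\delta$ under the corresponding alternative. Then (12) gives $I\ge\ell/4$, a contradiction. ∎

### B.2 Proof of Theorem 5

In this proof, $u$ and $v$ denote vertices. A Label Cover instance is a bipartite graph with a map $g_e:\mathbb Z_{k'}\to\mathbb Z_k$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $g_e$ sends the label of $u$ to the label of $v$.

For each $\gamma>0$, there are constants $k,k'$ for which it is NP-hard to distinguish the following two cases (Arora et al., 1998; Raz, 1998):

- some labeling satisfies all edges;
- no labeling satisfies more than a fraction $\gamma$ of the edges.

Take $\gamma:=10^{-5}/c$. Delete isolated vertices, and let $\omega(\cdot)$ be the fraction of edges incident to a vertex.

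**The MDP.** Let $A\ge1/\gamma$ be a constant multiple of $kk'$. All rewards are Bernoulli with mean $1/2$. The four stages are as follows.

1. Action $a$ selects a shift $j=a\bmod k$. The next state is $(j,u)$, where the left vertex $u$ is drawn from $\omega$.
2. In state $(j,u)$, action $a$ leads to $(v,\ g_e(a\bmod k')+j)$, where $e=(u,v)$ is a uniform edge at $u$.
3. In state $(v,b)$, action $a$ leads to $(v,b,a)$.
4. Any action ends the episode.

All gaps are zero and $\sigma^2\equiv1/4$. Choose

$$\varepsilon:=(SA)^{-c^2},\qquad\log_2(1/\delta):=(SA/\varepsilon)^c,\qquad T^\circ:=kA^2\log(1/\delta)/\varepsilon^2.$$

Then $1/\varepsilon$, $\log(1/\delta)$ and $T^\circ$ are polynomial in the size of the instance.

**The satisfiable case.** Let $\pi_{j,a,a'}$ choose shift $j$, follow a satisfying labeling, and then play $a$ and $a'$. Compare it with the policy that differs only by playing another action at stage 4. Keep only the stage-4 triplets visited by $\pi_{j,a,a'}$, and average over $(j,a,a')$. For every $\rho$, the maximum defining $\mathcal C$ is then at least

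$$\frac1{4\varepsilon^2kA^2}\sum_{v,b,a,a'}\frac{\omega(v)^2}{\rho(4,(v,b,a),a')}\ge\frac{kA^2}{4\varepsilon^2},$$

by Cauchy–Schwarz. By Theorem 4, every median of $\tau$ is at least

$$\Big(\frac{kA^2}{400}-4608\Big)\frac{\log(1/(16\delta))}{\varepsilon^2}\ge\frac{T^\circ}{500}.$$

Hence $\mathbb P(\tau\le T^\circ/600)<1/2$.

**The other case.** Let $\rho$ be the visitation vector of the uniformly random policy. Its entries at the four stages are $1/A$, $\omega(u)/(kA)$, $\omega(v)/(kA)$ and $\omega(v)/(kA^2)$.

A policy $\pi\in\Pi$ fixes a shift $j$ and a labeling of the left vertices. Let $f(v,b)$ be its probability of reaching $(v,b)$, so that $\sum_bf(v,b)=\omega(v)$. Giving each $v$ the label $\arg\max_bf(v,b)-j$ satisfies a fraction $\sum_v\max_bf(v,b)$ of the edges. Therefore

$$\sum_{v,b}\frac{f(v,b)^2}{\omega(v)}\le\sum_v\max_bf(v,b)\le\gamma.$$

Summing over the four stages,

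$$\sum_x\frac{p^\pi(x)^2}{\rho(x)}\le A+kA+\gamma kA+\gamma kA^2\le4\gamma kA^2.$$

Since $(p^\pi-p^{\pi'})^2\le(p^\pi)^2+(p^{\pi'})^2$, we obtain $\mathcal C_{\rm LB}\le16\gamma kA^2/\varepsilon^2$. The assumed guarantee gives

$$\mathbb E[\tau]\le(16c\gamma kA^2+3)\log(1/\delta)/\varepsilon^2\le T^\circ/2400.$$

By Markov's inequality, $\mathbb P(\tau\le T^\circ/600)\ge3/4$.

Simulating the algorithm for $T^\circ/600$ episodes, and repeating a constant number of times, thus distinguishes the two cases in randomized polynomial time. ∎
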